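# The Critical Radius for Simultaneous Train and Test Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is trained on examples whose features have been moved by up to $\delta_1$, and is tested on examples moved by up to $\delta_2$. Awasthi, Balakrishnan and Vijayaraghavan (2022) showed that robust risk minimization then matches the best robust loss achievable at radius $2\delta_1+\delta_2$. We ask how far this radius can be lowered, with no distributional assumption, if we accept a multiplicative loss that does not grow with the dimension.

We determine the critical radius for every $\ell_q$ norm. In Euclidean space it is $\frac12\big(\delta_1+\sqrt{\delta_1^2+4(\delta_1+\delta_2)^2}\big)$ for general VC classes, which is the golden ratio times $\delta_1$ when $\delta_2=0$. For halfspaces it is $\frac12\big(\delta_1+\sqrt{\delta_1^2+(\delta_1+2\delta_2)^2}\big)$. The radius $2\delta_1+\delta_2$ is critical only for $q\in\{1,\infty\}$. Above the critical radius we give a sample-efficient improper learner with a constant competitive ratio. Below it, every learner loses a factor exponential in the dimension. In Euclidean space we also find the exact order at which the optimal ratio diverges.

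## 1. Introduction

An adversary who can slightly alter the inputs to a deployed classifier can often alter its training inputs as well. Awasthi et al. (2022) introduced a framework that covers both attacks. There is a clean distribution $P^*$. The learner sees samples from a distribution $\widetilde P$ within Wasserstein $W_\infty$ distance $\delta_1$ of $P^*$, and its output is judged by its worst loss within distance $\delta_2$ of $P^*$.

Let $\eta(\rho)$ be the smallest robust loss at radius $\rho$ that the hypothesis class achieves on $P^*$. The basic guarantee of that work (their Claim 3) is that minimizing the robust loss on $\widetilde P$ at radius $\delta_1+\delta_2$ gives robust test loss at most $\eta(2\delta_1+\delta_2)$. The training perturbation is charged twice, once to carry the best hypothesis from $P^*$ to $\widetilde P$ and once to carry the output back.

For halfspaces under a Gaussian marginal, changing the radius by a constant factor changes $\eta$ by at most a constant factor. For general distributions the radius matters much more. Two oppositely labeled points can have $\eta(2\delta_1+\delta_2)=1/2$ and $\eta(\rho)=0$ at a slightly smaller radius $\rho$.

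**Question:** *What is the smallest radius $\rho$ at which a learner can guarantee robust test loss $C\cdot\eta(\rho)+\varepsilon$ on every distribution, with $C$ independent of the dimension?*

**Our Contributions.** We answer this question in every $\ell_q$ norm, both for halfspaces and for the family of all VC classes (Theorem 9). In each case there is a critical radius $\rho^*$, given by an extremal problem about the norm.

| Norm and class | Critical radius $\rho^*$ | $\delta_1=1,\ \delta_2=0$ | $\delta_1=\delta_2=1$ |
|---|---|---|---|
| $\ell_2$, halfspaces | $\frac12\big(\delta_1+\sqrt{\delta_1^2+(\delta_1+2\delta_2)^2}\big)$ | $\frac{1+\sqrt2}{2}\approx1.21$ | $\frac{1+\sqrt{10}}2\approx2.08$ |
| $\ell_2$, all VC classes | $\frac12\big(\delta_1+\sqrt{\delta_1^2+4(\delta_1+\delta_2)^2}\big)$ | $\frac{1+\sqrt5}{2}\approx1.62$ | $\frac{1+\sqrt{17}}2\approx2.56$ |
| $\ell_1$ or $\ell_\infty$, either family | $2\delta_1+\delta_2$ | $2$ | $3$ |

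For every $1<q<\infty$, the critical radius is strictly less than $2\delta_1+\delta_2$.

**A learner above the critical radius.** For $\rho>\rho^*$ we achieve $C=O\big((\rho+\delta_2)/(\rho-\rho^*)\big)$. For fixed radii, the learner uses $\widetilde O(n/\varepsilon)$ samples for halfspaces in $\mathbb R^n$ and $\widetilde O(nd/\varepsilon)$ samples for a class of VC dimension $d$. It keeps weights on hypotheses, and labels a test point according to the most plausible corrupted example that could have had the same clean origin. The learner is improper, which is necessary (Theorem 17). It is not computationally efficient.

**An exponential lower bound below it.** For $\delta_1+\delta_2<\rho<\rho^*$ the optimal ratio is $e^{\Theta(n)}$, even for a learner that knows $\widetilde P$. Both directions rest on one combinatorial object, which we call a star.

**The ratio near the critical radius.** In Euclidean space the optimal dimension-free ratio is $\Theta\big((\rho-\rho^*)^{-1/2}\big)$ as $\rho$ decreases to $\rho^*$, for both families (Theorem 14).

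**Comparison to related work.** The closest result is Claim 3 of Awasthi et al. (2022), and our criterion is their robustness with slack (their Definition 31). Their efficient classification algorithms assume a Gaussian marginal. Tao et al. (2021, 2022) study the same attacks under the names delusive attacks and stability attacks. They defend against them by adversarial training, with budget $2\delta$ when $\delta_1=\delta_2=\delta$, and this again leads to the benchmark radius $2\delta_1+\delta_2$. We know of no earlier distribution-free, dimension-free guarantee in this model at a smaller radius.

When the training data are clean, every VC class is robustly learnable with no slack, though improper learners may be needed (Montasser et al., 2019; Hanneke and Shaeiri, 2026). Benchmarks with a larger radius appear in tolerant robust learning (Ashtiani et al., 2023; Bhattacharjee et al., 2023) and in its online counterpart (Montasser et al., 2025). In those settings an arbitrarily small enlargement suffices.

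Several of our tools come from earlier work. We discretize space as in the work on tolerance, and we extract a finite class from a first sample as in Hopkins et al. (2022). We use multiplicative weights (Littlestone and Warmuth, 1994) with the usual online-to-batch conversion. Blanc (2026) also reduces robust learning to finding a good classifier for each distribution over concepts, in models where a fraction of the sample is replaced. Bousquet et al. (2019) showed that improper learning beats a triangle-inequality constant in density estimation. Our stars are modeled on the star number of Hanneke and Yang (2015).

## 2. Preliminaries and Definitions

We work in $\mathbb R^n$ with the norm $\|\cdot\|=\|\cdot\|_q$, where $1\le q\le\infty$, and we write $q^*$ for the dual exponent. Balls $B(x,r)$ are closed. Throughout, $\delta_1>0$ and $\delta_2\ge0$ are fixed, and
$$s:=\delta_1+\delta_2,\qquad D:=\delta_1+2\delta_2,\qquad\text{so that } D+\delta_1=2s .$$
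We make the measurability assumptions customary in VC theory.

A classifier $h:\mathbb R^n\to\{\pm1\}$ is *$r$-correct* at $(x,y)$ if it equals $y$ on all of $B(x,r)$. Its robust loss $R_r(h,P)$ is the probability that it is not $r$-correct at $(x,y)\sim P$. We set $\eta(r)=\inf_{h\in H}R_r(h,P^*)$.

A halfspace is $h=\operatorname{sgn}f$, where $f(x)=\langle w,x\rangle+c$, $\|w\|_{q^*}=1$ and $\operatorname{sgn}0=1$. If $yf(x)>r$ then $h$ is $r$-correct at $(x,y)$, and if $h$ is $r$-correct at $(x,y)$ then $yf(x)\ge r$.

**Perturbed distributions.** We call $\widetilde P$ a *$\delta_1$-perturbation* of $P^*$ if there is a random triple $(x,a,y)$ with $(x,y)\sim P^*$, $(a,y)\sim\widetilde P$ and $\|x-a\|\le\delta_1$ almost surely. This is the $W_\infty(\ell_q)$ model in which labels are left unchanged.

### 2.1. Definition of Competitiveness

**Definition 1** *An algorithm is $C$-competitive for $H$ at radius $\rho$ if for every $\varepsilon>0$ there is an $m$ with the following property. For every $P^*$ and every $\delta_1$-perturbation $\widetilde P$ of it, given $m$ i.i.d. samples from $\widetilde P$, the algorithm returns a classifier $\widehat h$ that with probability at least $2/3$ satisfies*
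$$R_{\delta_2}(\widehat h,P^*)\le C\,\eta(\rho)+\varepsilon .$$

Let $C(H,\rho)$ be the infimum of the achievable ratios $C$. It is nonincreasing in $\rho$. We write $C_{\rm lin}(n,\rho)$ for its value on halfspaces in $\mathbb R^n$, and $C_{\rm all}(n,\rho)$ for its supremum over all classes of finite VC dimension on $\mathbb R^n$. We refer to these as the *linear case* and the *general case*. Until Section 6 we assume $\rho\ge s$.

### 2.2. Stars: an obstruction for every learner

The following notions depend on the radius $\rho$. A *source* of a labeled point $(a,y)$ for $h$ is a point $x\in B(a,\delta_1)$ such that $h$ is $\rho$-correct at $(x,y)$. We say that $h$ *explains* $(a,y)$ if such a source exists.

**Definition 2 (Arms and stars)** *An arm at $(a,y)$ is a triple $(h,x,b)$, where $x$ is a source of $(a,y)$ for $h$ and $\|b-x\|\le D$. It blocks an arm $(h',x',b')$ at $(a,y)$ if $h$ does not explain $(b',-y)$. A star is a set of arms at a common $(a,y)$, none of which blocks another.*

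The distance $D$ is the range within which a corrupted example $(b,-y)$ and the clean example $(x,y)$ can give rise to the same test point.

Balls on which $h$ takes opposite values are disjoint. Hence, for an arm $(h,x,b)$,
$$h\text{ explains }(b',-y)\quad\Longrightarrow\quad\|x-b'\|>2\rho-\delta_1. \tag{1}$$
Since $2\rho-\delta_1\ge D$, every arm blocks itself.

**Lemma 3** *Suppose that $H$ has a star with $N$ arms at $(a,y)$, and that some $h_0\in H$ equals $-y$ on $B(a,2s+\rho)$. Then $C(H,\rho)\ge\sqrt{N/3}$, even for algorithms that know $\widetilde P$.*

**Proof** Let the arms be $(h_j,x_j,b_j)$. Let $\widetilde P$ put mass $\alpha$ on $(a,y)$ and mass $\beta$ on each $(b_j,-y)$, where $\alpha=\beta\sqrt{N/3}$ and $\alpha+N\beta=1$. On the segment from $x_j$ to $b_j$, choose $z_j$ and $c_j$ with
$$\|z_j-x_j\|\le\delta_2,\qquad\|c_j-z_j\|\le\delta_2,\qquad\|b_j-c_j\|\le\delta_1 .$$
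Then $\widetilde P$ is a $\delta_1$-perturbation of each of the following distributions.

- For $1\le j\le N$, the distribution $P_j$ moves $a$ to $x_j$, and moves each $b_i$ with $i\ne j$ to a source for $h_j$. Here $h_j$ shows that $\eta(\rho)\le\beta$.
- The distribution $P_0$ moves each $b_j$ to $c_j$. Here $h_0$ shows that $\eta(\rho)\le\alpha$.

Suppose that an algorithm has ratio $C<\sqrt{N/3}$. Choose $\varepsilon$ so that $C\beta+\varepsilon<\alpha$ and $C\alpha+\varepsilon<N\beta/3$. The law of its output $\widehat h$ is the same in all $N+1$ scenarios.

If $\widehat h(z_j)=-y$, then the robust loss under $P_j$ is at least $\alpha$. So this event has probability at most $1/3$ for each $j$. By Markov's inequality, with probability at least $1/2$, more than $N/3$ of the points $z_j$ receive the label $y$. The robust loss under $P_0$ then exceeds $N\beta/3$, a contradiction. ■

## 3. Sample-efficient learning in the absence of large stars

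We now show that bounding the size of stars is enough for learning. The difficulty is that the learner cannot estimate the robust loss of a candidate classifier, since it never sees a clean point. We instead let each hypothesis say where the clean points could be, and require the classifier to do well there.

For a finitely supported distribution $\mu$ over classifiers, define the *implausibility* of a labeled point as
$$p(a,y)=\mu\{h: h\text{ does not explain }(a,y)\}.$$

**Definition 4** *A classifier $g$ fails $h$ at $(a,y)$ if $g$ is not $\delta_2$-correct at $(x,y)$ for some source $x$ of $(a,y)$ for $h$. It is $K$-safe for $\mu$ if*
$$\mu\{h: g\text{ fails }h\text{ at }(a,y)\}\le K\,p(a,y)\qquad\text{for all }(a,y).$$

**Theorem 5** *Let $K\ge1$ and $0<\gamma\le\rho-s$. Suppose that, at radius $\rho-\gamma$, every finitely supported distribution over halfspaces has a $K$-safe classifier. Then the algorithm in Figure 1 is $12K$-competitive for halfspaces at radius $\rho$, using $\widetilde O(Kn/\varepsilon)$ samples.*

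*If the supposition holds for distributions over arbitrary classifiers, then the algorithm is $12K$-competitive for every class of VC dimension at most $d$, where $d\geq 1$, using $\widetilde O(Knd/\varepsilon)$ samples.*

Here $\widetilde O$ hides logarithms of $K,n,d,1/\varepsilon$ and $\rho/\gamma$. Before proving the theorem, we show how to obtain safe classifiers.

**Lemma 6** *Let $F\subseteq\operatorname{supp}\mu$. Suppose that each $h\in F$ is given an arm $(h,x_h,b_h)$ at $(a,y)$ with $p(b_h,-y)\le\beta$. If every star among these arms has size at most $N$, then $\mu(F)\le2N\beta$.*

**Proof** We may assume $\mu(F)>0$. Join two distinct arms if neither blocks the other, so that cliques are stars. The theorem of Motzkin and Straus (1965) states that in a graph with clique number at most $N$, two i.i.d. random vertices are adjacent with probability at most $1-1/N$.

Draw $h,h'$ independently from $\mu$ conditioned on $F$. Every arm blocks itself, so with probability at least $1/N$ one of the two arms blocks the other. By symmetry, $h$ does not explain $(b_{h'},-y)$ with probability at least $1/(2N)$. Therefore $\beta\ge\mathbb E\,p(b_{h'},-y)\ge\mu(F)/(2N)$. ■

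Define $g_\mu(z)$ to be the label of a pair $(b,y)$ that minimizes $p(b,y)$ over $B(z,s)\times\{\pm1\}$, with ties resolved in favor of $+1$. The minimum is attained because $p$ takes finitely many values.

**Corollary 7** *If all stars of $\operatorname{supp}\mu$ have size at most $N$, then $g_\mu$ is $2N$-safe for $\mu$.*

**Proof** Suppose that $g_\mu$ fails $h$ at $(a,y)$. Then there are a source $x_h$ and a point $z_h\in B(x_h,\delta_2)$ with $g_\mu(z_h)=-y$. Since $a\in B(z_h,s)$, some $b_h\in B(z_h,s)$ satisfies $p(b_h,-y)\le p(a,y)$. As $\|b_h-x_h\|\le s+\delta_2=D$, the triple $(h,x_h,b_h)$ is an arm. Now apply Lemma 6. ■

The next lemma replaces $H$ by a finite class using only corrupted samples. It is proved in Appendix A.

**Lemma 8** *From $m$ samples of $\widetilde P$ one can construct a finite class $H_0$ with $\ln|H_0|=O(V)$ and*
$$\mathbb E\min_{h\in H_0}R_{\rho-\gamma}(h,P^*)\le\eta(\rho)+O(V/m).$$
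*If $H$ is the class of halfspaces, then $H_0\subseteq H$ and $V=n\log(2m\rho/\gamma)$. If $H$ has VC dimension at most $d$, where $d\geq 1$, then $V=nd\log(2m\rho/\gamma)$.*

> **SAFE-WEIGHTS**$(\widetilde P,H,\rho,\gamma,K,m)$
>
> Sources, failures and safety all refer to the radius $\rho-\gamma$.
>
> 1. Draw $m$ samples and build $H_0$ as in Lemma 8. Give each $h\in H_0$ weight $1$.
> 2. For $i=1,\dots,m$:
>    - (a) Let $\mu_i$ be proportional to the weights, and let $g_i$ be $K$-safe for $\mu_i$.
>    - (b) Draw a fresh sample $(a_i,y_i)\sim\widetilde P$.
>    - (c) Halve the weight of every $h$ that does not explain $(a_i,y_i)$.
>    - (d) Multiply by $1+\frac1{2K}$ the weight of every $h$ that $g_i$ fails at $(a_i,y_i)$.
> 3. **Output:** $g_i$ for a uniformly random index $i$.

*Figure 1: Learning with safe classifiers.*

**Proof** [Proof of Theorem 5] Steps (c) and (d) act on disjoint sets of hypotheses. By safety, the weight added in (d) is at most the weight removed in (c). So the total weight never exceeds $|H_0|$.

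Condition on $H_0$, fix $h\in H_0$, and put $R=R_{\rho-\gamma}(h,P^*)$. Let $\Psi$ and $\Phi$ count the rounds in which $h$ is updated by (c) and by (d), respectively. Then $(1+\frac1{2K})^\Phi2^{-\Psi}\le|H_0|$. Since $\ln(1+\frac1{2K})\ge\frac1{3K}$, we get
$$\Phi\le3K(\Psi\ln2+\ln|H_0|).$$

Couple each $(a_i,y_i)$ with its clean point $x_i$. If $h$ is $(\rho-\gamma)$-correct at $(x_i,y_i)$, then $x_i$ is a source for $h$. Such a round does not count towards $\Psi$, and it counts towards $\Phi$ whenever $g_i$ is not $\delta_2$-correct at $(x_i,y_i)$. Hence $\mathbb E\Psi\le mR$. Since $g_i$ is independent of $(x_i,y_i)$, we also have
$$\mathbb E\,R_{\delta_2}(\widehat h,P^*)\le R+\frac{\mathbb E\Phi}m\le4KR+\frac{3K\ln|H_0|}{m}.$$

Take the best $h$ and average over $H_0$. By Lemma 8, the expected loss is at most $4K\eta(\rho)+O(KV/m)$. For the stated sample sizes this is at most $4K\eta(\rho)+\varepsilon/3$. Markov's inequality completes the proof. ■

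## 4. The critical radius in $\ell_q$

It remains to find the radius at which large stars appear. Call a finitely supported random pair $(u,v)$ of vectors, in any finite dimension, *admissible* if it always satisfies $\|u\|\le\delta_1$ and $\|u-v\|\le D$. Let $(u',v')$ be an independent copy, and define
$$\Lambda_q=\sup\mathbb E\|u-\mathbb Ev\|,\qquad\Gamma_q=\sup\mathbb E\|u-v'\|,$$
where the suprema are over admissible pairs. In the linear case put $C_*=C_{\rm lin}$ and $\rho^*=(\delta_1+\Lambda_q)/2$. In the general case put $C_*=C_{\rm all}$ and $\rho^*=(\delta_1+\Gamma_q)/2$.

**Theorem 9** *For every $q\in[1,\infty]$, the following hold in both cases.*

*(a) Let $\rho>\rho^*$ and $\kappa=(\rho+\delta_2)/(\rho-\rho^*)$. Then $C_*(n,\rho)\le48\kappa$ for every $n$. This ratio is achieved with $\widetilde O(\kappa n/\varepsilon)$ samples for halfspaces, and with $\widetilde O(\kappa nd/\varepsilon)$ samples for classes of VC dimension $d$.*

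*(b) Let $s<\rho<\rho^*$. Then $C_*(n,\rho)=e^{\Theta(n)}$ as $n\to\infty$, with constants depending on $q,\delta_1,\delta_2,\rho$.*

We first evaluate the two constants, which gives the table in Section 1. We then bound the size of stars from above and from below.

**Lemma 10** *For every $q$ we have $D<\Lambda_q\le\Gamma_q\le2\delta_1+D$. Moreover:*

1. *$\Lambda_2=\sqrt{\delta_1^2+D^2}$ and $\Gamma_2=\sqrt{\delta_1^2+4s^2}$.*
2. *$\Lambda_q=\Gamma_q=2\delta_1+D$ for $q\in\{1,\infty\}$.*
3. *$\Gamma_q<2\delta_1+D$ for $1<q<\infty$.*

**Proof** Jensen's inequality and the triangle inequality give $\Lambda_q\le\Gamma_q\le2\delta_1+D$. For finite $q$, the pair $u=\pm\delta_1e_1$ (with a uniform sign) and $v=u-De_2$ shows that $\Lambda_q\ge(\delta_1^q+D^q)^{1/q}>D$. Below, $j$ is uniform on $\{1,\dots,k\}$ and $k\to\infty$.

(1) Write $\bar u,\bar v$ for the means. In Euclidean space,
$$\mathbb E\|u-\bar v\|^2=\mathbb E\|u-\bar u\|^2+\|\bar u-\bar v\|^2, \tag{2}$$
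$$\mathbb E\|u-v'\|^2=\mathbb E\|u-\bar u\|^2+\mathbb E\|(u-\bar u)+(v-u)\|^2. \tag{3}$$
We have $\mathbb E\|u-\bar u\|^2\le\delta_1^2-\|\bar u\|^2$. So (2) is at most $\delta_1^2+D^2$, which the pair above attains. By the triangle inequality in $L_2$, (3) is at most $\delta_1^2+(\delta_1+D)^2=\delta_1^2+4s^2$. The pair $u=\delta_1e_j$, $v=2se_j$ has $\|u-v'\|^2=\delta_1^2+4s^2$ with probability $1-1/k$.

(2) For $q=1$, take $u=\delta_1e_j$ and $v=u-De_{k+1}$. For $q=\infty$, take $u=\delta_1(2e_j-\mathbf 1)$ and $v=u-D\mathbf 1$ in $\mathbb R^k$. In both cases $\|u-\bar v\|=2\delta_1(1-1/k)+D$.

(3) By the uniform convexity of $\ell_q$, there is $c=c(q)\in(0,1)$ such that points of $B(0,\delta_1)$ with $\|u_1-u_2\|>(2-c)\delta_1$ satisfy $\|u_1+u_2\|\le\delta_1/2$. Among any three points of this ball, two are within $(2-c)\delta_1$ of each other. Otherwise we would have $\|u_1-u_3\|\le\|u_1+u_2\|+\|u_2+u_3\|\le\delta_1$, a contradiction. Applying this to three independent copies of $u$ gives $\mathbb E\|u-u'\|\le(2-c/3)\delta_1$. Hence $\Gamma_q\le(2-c/3)\delta_1+D$. ■

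**Lemma 11 (Upper bound on stars)** *If $\rho>\rho^*$, every star has at most $(\rho+\delta_2)/(\rho-\rho^*)$ arms. This refers to stars of halfspaces in the linear case, and to stars of arbitrary classifiers in the general case.*

**Proof** Let $(h_i,x_i,b_i)_{i\le N}$ be a star at $(a,y)$. For a uniform index $i$, the pair $u=x_i-a$, $v=b_i-a$ is admissible.

In the general case, (1) gives $\|x_i-b_j\|>2\rho-\delta_1$ for $i\ne j$.

In the linear case, $yf_i(x_i)\ge\rho$, and $-yf_i(b_j)\ge\rho-\delta_1$ for $j\neq i$. So $\langle yw_i,x_i-b_j\rangle$ is at least $2\rho-\delta_1$ for $j\ne i$, and it is at least $-D$ for $j=i$. By linearity, its average over $j$ is at most $\|x_i-\frac1N\sum_jb_j\|$.

Averaging over $i$ and $j$, we obtain
$$2\rho-\delta_1-\frac{2(\rho+\delta_2)}N\ \le\ \begin{cases}\mathbb E\|u-\mathbb Ev\|&\text{in the linear case,}\\ \mathbb E\|u-v'\|&\text{in the general case.}\end{cases} \tag{4}$$
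The right side is at most $2\rho^*-\delta_1$, and the lemma follows. ■

**Claim 12** *Let $\|x_i\|\le\delta_1$ and $\|x_i-b_i\|\le D$ for $1\le i\le N$, with all points in $\mathbb R^n$.*

1. *If $\|x_i-b_j\|>2\rho-\delta_1$ for all $i\ne j$, then $C_{\rm all}(n,\rho)\ge\sqrt{N/3}$.*
2. *If there are $w_i$ with $\|w_i\|_{q^*}=1$ and $\langle w_i,x_i-b_j\rangle>2\rho-\delta_1$ for all $i\ne j$, then $C_{\rm lin}(n,\rho)\ge\sqrt{N/3}$.*

**Proof** We choose $h_i$ so that the triples $(h_i,x_i,b_i)$ form a star at $(0,+1)$, and then apply Lemma 3.

(1) Let $h_i$ be positive exactly on $B(x_i,\rho)$. Moving $b_j$ by $\delta_1$ directly away from $x_i$ takes it to distance more than $2\rho$ from $x_i$. So $h_i$ explains $(b_j,-1)$. Let $H$ consist of the $h_i$ and the constant $-1$.

(2) Let $f_i(z)=\langle w_i,z-x_i\rangle+\rho+\xi$. For small $\xi>0$ we have $f_i(x_i)>\rho$ and $f_i(b_j)<\delta_1-\rho$ for $j\neq i$. Hence $f_i<-\rho$ at some point of $B(b_j,\delta_1)$. A distant halfspace serves as $h_0$. ■

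**Lemma 13 (Exponentially large stars)** *If $\rho<\rho^*$, then the configuration in the corresponding part of Claim 12 exists with $N=e^{\Omega(n)}$.*

**Proof** Consider the linear case first. Choose an admissible pair, in some dimension $k$, with $\mathbb E\|u-\mathbb Ev\|>2\rho-\delta_1$. Let $w=w(u)$ satisfy $\|w\|_{q^*}=1$ and $\langle w,u-\mathbb Ev\rangle=\|u-\mathbb Ev\|$. Then $\mathbb E\langle w,u-v'\rangle>2\rho-\delta_1$.

Let $M=\lfloor n/k\rfloor$. Draw independent copies $(u_{il},v_{il},w_{il})$ for $i\le N$ and $l\le M$. Concatenate them, padding with zeros, to form
$$x_i=M^{-1/q}(u_{il})_{l\le M},\qquad b_i=M^{-1/q}(v_{il})_{l\le M},\qquad w_i=M^{-1/q^*}(w_{il})_{l\le M}.$$
The norm constraints of Claim 12 always hold. For $i\ne j$,
$$\langle w_i,x_i-b_j\rangle=\frac1M\sum_{l}\langle w_{il},u_{il}-v_{jl}\rangle .$$
This is an average of bounded i.i.d. variables whose mean exceeds $2\rho-\delta_1$. By Hoeffding's inequality, it is at most $2\rho-\delta_1$ with probability at most $e^{-cM}$, where $c>0$ does not depend on $n$. A union bound over pairs allows $N=\lfloor e^{cM/3}\rfloor$.

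In the general case, start from a pair with $\mathbb E\|u-v'\|>2\rho-\delta_1$ and define $x_i,b_i$ in the same way. The power mean inequality gives $\|x_i-b_j\|\ge\frac1M\sum_l\|u_{il}-v_{jl}\|$, and the same argument applies. ■

**Proof** [Proof of Theorem 9] For (a), let $\gamma=(\rho-\rho^*)/2$. By Lemma 11, stars at radius $\rho-\gamma$ have at most $2\kappa$ arms. Corollary 7 and Theorem 5 then apply with $K=4\kappa$.

The lower bound in (b) follows from Claim 12 and Lemma 13. For the upper bound, consider any star at a radius $r>s$. By (1), for $i\ne j$,
$$\|b_i-b_j\|>2r-\delta_1-D=2(r-s).$$
All the $b_i$ lie in $B(a,2s)$, so a volume comparison gives $N\le(1+2s/(r-s))^n$. Apply Corollary 7 and Theorem 5 with $r=\rho-\gamma=(\rho+s)/2$. ■

## 5. The competitive ratio near the critical radius

Theorem 9 gives a ratio proportional to the size of the largest star, whereas Lemma 3 gives only its square root. In Euclidean space the square root is the correct order.

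**Theorem 14** *Let $q=2$. In both the linear and the general case,*
$$\sup_nC_*(n,\rho)=\Theta\big((\rho-\rho^*)^{-1/2}\big)\quad\text{as }\rho\downarrow\rho^*,$$
*with constants depending only on $\delta_1,\delta_2$. At the critical radius itself, $C_*(n,\rho^*)\ge\sqrt{n/3}$ for all $n\ge2$.*

The proof of Lemma 3 suggests how to improve the learner. In a conflict between the center of a star and one of its $N$ tips, the center should be favored by a factor of about $\sqrt N$. The learner therefore needs to tell centers from tips. Large stars nearly attain equality in (2) or (3), and this makes them rigid enough for a simple directional test to do so.

**The directional test.** Fix $\mu$ and a radius $\rho>\rho^*$. We attach a vector $\zeta_h(a,y)$ to each hypothesis and each labeled point.

- In the linear case, let $\zeta_h(a,y)=yw_h$. Put $\sigma=4(\rho^*-\delta_1)$ and $\theta_0=\delta_2$.
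- In the general case, let $\zeta_h(a,y)=(x-a)/\delta_1$ for a fixed choice of source $x$, and let it be $0$ if there is no source. Put $\sigma=2(\rho^*-\delta_1)$ and $\theta_0=0$.

Let $\zeta(a,y)=\mathbb E_{h\sim\mu}\zeta_h(a,y)$. This vector has norm at most $1$.

**Parameter Settings.** Since $\rho^*>s$, we have $\theta_0<\sigma/4$. Fix constants $\theta\in(\theta_0,\sigma/4)$ and $p_0>0$ with $(\sigma+4s)p_0<\sigma/2-2\theta$. Let $\kappa=(\rho+\delta_2)/(\rho-\rho^*)$ and $\lambda=\sqrt\kappa\ge1$.

Call $(a,y)$ *penalized at $z$* if $\langle\zeta(a,y),a-z\rangle\ge\theta$. Its *score at $z$* is $\lambda p(a,y)$ if it is penalized, and $p(a,y)$ otherwise. Let $g(z)$ be the label of a pair of least score in $B(z,s)\times\{\pm1\}$.

**Claim 15** *If $\|a-b\|\le2s$, then*
$$\langle\zeta(a,y)-\zeta(b,-y),\,a-b\rangle\ge\sigma-(\sigma+4s)\big(p(a,y)+p(b,-y)\big).$$

**Proof** Let $I_h=\langle\zeta_h(a,y)-\zeta_h(b,-y),a-b\rangle$. We always have $I_h\ge-4s$. It therefore suffices to show that $I_h\ge\sigma$ when $h$ explains both points.

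In the linear case, $I_h=2\langle yw_h,a-b\rangle\ge4(\rho-\delta_1)\geq\sigma$.

In the general case the two sources are more than $2\rho$ apart. Expanding their squared distance gives $4\rho^2\le4s^2+4\delta_1^2+2\delta_1I_h$. By Lemma 10, $(\rho^*)^2=\delta_1\rho^*+s^2$. Hence $I_h\ge2(\rho^*-\delta_1)=\sigma$. ■

Fix $(a,y)$ with $\lambda p(a,y)<p_0$, and let $F$ be the set of hypotheses that $g$ fails at $(a,y)$. As in Corollary 7, each $h\in F$ has a source $x_h$, a point $z_h\in B(x_h,\delta_2)$ and a point $b_h\in B(z_h,s)$ such that, at $z_h$, the score of $(b_h,-y)$ is at most that of $(a,y)$. In particular $p(b_h,-y)\le\lambda p(a,y)<p_0$. Split $F$ according to the penalties at $z_h$:

- $F_1$: the pair $(b_h,-y)$ is penalized and $(a,y)$ is not;
- $F_2$: the pair $(a,y)$ is penalized;
- $F_3$: neither pair is penalized.

**Claim 16** *There is $N_0=N_0(\delta_1,\delta_2)$ such that every star among the arms of $F_2$, or among the arms of $F_3$, has size at most $N_0$.*

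**Proof** Suppose that there are such stars with $N\to\infty$, where $n$, $\mu$, $(a,y)$ and $\rho>\rho^*$ may vary. For a uniformly random arm of the star, put $u=x_h-a$, $r=z_h-x_h$ and $t=b_h-z_h$. These vectors have norms at most $\delta_1$, $\delta_2$ and $s$, and $v=b_h-a=u+r+t$.

The left side of (4) is nondecreasing in $\rho$, so it is at least $2\rho^*-\delta_1-o(1)$. Thus (2) in the linear case, and (3) in the general case, tends to its upper bound from Lemma 10. In both cases this forces $\|\bar u\|\to0$.

In the general case it also forces $\mathbb E\|u+r+t\|^2\to(\delta_1+\delta_2+s)^2$. Every term in the expansion of this square then tends to its largest possible value. In particular $\mathbb E\langle u,r\rangle\to\delta_1\delta_2$ and $\mathbb E\langle u,t\rangle\to\delta_1s$. It follows that $r-\frac{\delta_2}{\delta_1}u$ and $t-\frac s{\delta_1}u$ tend to $0$ in $L_2$. Hence $\|\mathbb Er\|\to0$, and $a+b_h-2z_h=t-u-r$ tends to $0$ in $L_2$.

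In both cases we conclude that $\|\mathbb E(z_h-a)\|\le\theta_0+o(1)$. For a star in $F_2$, averaging the penalty condition gives $\theta\le\langle\zeta(a,y),\mathbb E(a-z_h)\rangle\le\theta_0+o(1)$. This is a contradiction.

For a star in $F_3$, write $\zeta_a=\zeta(a,y)$ and $\zeta_b=\zeta(b_h,-y)$. Every arm satisfies
$$2\theta>\langle\zeta_a,a-z_h\rangle+\langle\zeta_b,b_h-z_h\rangle=\tfrac12\langle\zeta_a-\zeta_b,a-b_h\rangle+\tfrac12\langle\zeta_a+\zeta_b,a+b_h-2z_h\rangle .$$
In the linear case the last term vanishes, because $\zeta_a+\zeta_b=0$. In the general case its mean is $o(1)$. Claim 15 now gives $2\theta\ge\sigma/2-(\sigma+4s)p_0-o(1)$, contrary to the choice of $p_0$. ■

**Proof** [Proof of Theorem 14] *Upper bound.* We show that $g$ is $O(\sqrt\kappa)$-safe. Write $p=p(a,y)$.

If $\lambda p\ge p_0$, the failed hypotheses have mass at most $1\le\lambda p/p_0$. Otherwise we use the partition above. On $F_1$ we have $p(b_h,-y)\le p/\lambda$, so Lemmas 6 and 11 give $\mu(F_1)\le2\kappa p/\lambda$. Lemma 6 and Claim 16 give $\mu(F_2)+\mu(F_3)\le4N_0\lambda p$. The total is $O(\sqrt\kappa)\,p$.

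Use this classifier at radius $(\rho+\rho^*)/2$ and apply Theorem 5.

*Lower bound.* In $\mathbb R^N$, let $\nu_1,\dots,\nu_N$ be unit vectors with pairwise inner products $-1/(N-1)$. Let $\nu_0$ be a unit vector orthogonal to all of them, and put $x_i=\delta_1\nu_i$.

In the general case, take $b_i=2s\nu_i$. Then $\|x_i-b_j\|^2=\Gamma_2^2+4s\delta_1/(N-1)$ for $i\ne j$.

In the linear case, take $b_i=x_i-D\nu_0$. Let $A=\delta_1N/(N-1)$, and let $w_i$ be the unit vector along $A\nu_i+D\nu_0$. Then $\langle w_i,x_i-b_j\rangle=\sqrt{A^2+D^2}$ for $i\ne j$.

In both cases Claim 12 applies whenever $\rho\le\rho^*+c/N$, for some $c=c(\delta_1,\delta_2)>0$. Take $N=\lfloor c/(\rho-\rho^*)\rfloor$ when $\rho>\rho^*$, and $N=n$ when $\rho=\rho^*$. ■

## 6. Proper Learners and Discussion

Our learner leaves the hypothesis class and loses a constant factor. Below the radius $2\delta_1+\delta_2$, neither can be avoided. The following theorem is proved in Appendix B.

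**Theorem 17** *Let $H$ be the class of halfspaces, let $q\in[1,\infty]$, and let $\rho<2\delta_1+\delta_2$.*

1. *In sufficiently high dimension, no algorithm that outputs a halfspace is $C$-competitive at radius $\rho$ for any finite $C$.*
2. *Already in dimension one, $C(H,\rho)\ge3/2$. If $\rho<\delta_1+\delta_2$, then $C(H,\rho)=\infty$.*

Thus the radius of Awasthi et al. (2022) cannot be lowered for proper learners, or for ratio $1$. In particular, no choice of training radius allows adversarial training over halfspaces to match Theorem 9 when $1<q<\infty$.

We do not expect a polynomial-time version of Theorem 9 in full generality. Rescaling the data makes all the radii negligible, and constant-factor agnostic learning of halfspaces is hard under a complexity assumption (Daniely, 2016). We leave open the best running time for bounded data. We also leave open whether the factor $n$ in the sample size for general classes is necessary, and how the ratio diverges when $q\ne2$.

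## Appendix A. Finite Classes from Corrupted Samples: Proof of Lemma 8

We use the $\varepsilon$-net theorem (Blumer et al., 1989). Suppose that a family of sets has at most $\Pi$ traces on any $2m$ points, and let $\xi\ge8/m$. Then $m$ i.i.d. points miss some member of measure greater than $\xi$ with probability at most $2\Pi\,2^{-\xi m/2}$. By integration, the supremum of the measures of the missed members has expectation $O((1+\log\Pi)/m)$.

Let $(a_i,y_i)_{i\le m}$ be the sample, and let $x_i$ be the unobserved clean points. The pairs $(x_i,y_i)$ are i.i.d. from $P^*$. Fix $h^*\in H$. In each case we show that
$$\mathbb E\min_{h\in H_0}R_{\rho-\gamma}(h,P^*)\le R_\rho(h^*,P^*)+O(V/m).$$
The construction of $H_0$ does not depend on $h^*$, so taking the infimum over $h^*$ proves the lemma. Recall that $\delta_1\le\rho$ and $\gamma\le\rho$.

**General classes.** Let $G$ be a maximal $\gamma$-separated subset of $\mathbb R^n$, and let $\pi$ map each point to a nearest point of $G$. A ball of radius $\rho+\delta_1$ contains at most $M=(1+4\rho/\gamma)^n$ points of $G$.

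For each labeling of $G\cap\bigcup_iB(a_i,\rho+\delta_1)$ realized by $H$, choose one $h\in H$ that realizes it, and put $h\circ\pi$ in $H_0$. Sauer's lemma gives $|H_0|\le(mM+1)^d$.

Let $E_h=\{(x,y):h=y\text{ on }G\cap B(x,\rho)\}$. This set contains every pair at which $h$ is $\rho$-correct, and $h\circ\pi$ is $(\rho-\gamma)$-correct at every pair in it. The family $\{E_{h^*}\setminus E_h\}_{h\in H}$ has at most $(2mM+1)^d$ traces on $2m$ points.

Let $h$ be the chosen representative of $h^*$. Since $B(x_i,\rho)\subseteq B(a_i,\rho+\delta_1)$, the set $E_{h^*}\setminus E_h$ contains no $(x_i,y_i)$. Its expected measure is therefore $O(V/m)$, as required.

**Halfspaces.** Partition the dual unit sphere into at most $(1+8\delta_1/\gamma)^n$ cells of diameter at most $\gamma/(2\delta_1)$. Let $T$ be the set of multiples of $\gamma/2$ in $[\rho-\delta_1-\gamma/2,\ \rho+\delta_1]$.

The *type* of $f=\langle w,\cdot\rangle+c$ records the cell of $w$ and, for all $i\le m$ and $t\in T$, whether $y_if(a_i)\ge t$. These are $m|T|$ affine inequalities in $n+1$ parameters. So there are at most $(1+8\delta_1/\gamma)^n(m|T|+1)^{n+1}$ types. Let $H_0$ contain one halfspace of each type.

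Let $f$ be the representative of $f^*$, and suppose that $y_if^*(x_i)\ge\rho$. Put
$$\xi=\rho-y_i\langle w^*,x_i-a_i\rangle\in[\rho-\delta_1,\rho+\delta_1],$$
and choose $t\in T$ with $\xi-\gamma/2<t\le\xi$. Then $y_if^*(a_i)\ge t$, and so $y_if(a_i)\ge t$. Since $w$ and $w^*$ lie in the same cell,
$$y_if(x_i)\ge t+y_i\langle w^*,x_i-a_i\rangle-\gamma/2>\rho-\gamma .$$
Thus the clean sample misses the set $\{(x,y):yf^*(x)\ge\rho,\ yf(x)\le\rho-\gamma\}$. As $f$ varies, these sets have at most $(2m+1)^{n+1}$ traces on $2m$ points. The expected measure of the missed set is again $O(V/m)$. ■

## Appendix B. Proper Learners and Small Ratios: Proof of Theorem 17

**Part 1.** By monotonicity we may assume $\rho\ge s$. Put $\tau=(2\delta_1+\delta_2-\rho)/3$, so that $0<\tau\le\delta_1/3$. In $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$, let
$$a_i=(s-\tau)e_0+L\Big(e_i-\frac1k\sum_{l=1}^ke_l\Big),\qquad 1\le i\le k.$$
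Let $\widetilde P$ be uniform on the $2k$ pairs $(ya_i,y)$.

Choose a uniformly random set $S\subseteq\{1,\dots,k\}$ of size $\lfloor k\tau/(2\delta_1)\rfloor$. Put $\xi_i=-\delta_1$ for $i\in S$ and $\xi_i=\delta_1$ otherwise. Their average satisfies $\bar\xi\ge\delta_1-\tau$. Let $P_S$ be uniform on the pairs $(yx_i,y)$, where $x_i=a_i+\xi_ie_0$. Then $\widetilde P$ is a $\delta_1$-perturbation of $P_S$.

The vector $e_0-L^{-1}\sum_l\xi_le_l$ has inner product $s-\tau+\bar\xi\ge\rho+\tau$ with every $x_i$. Its dual norm is at most $1+k\delta_1/L$. So for large $L$, every $P_S$ has $\eta(\rho)=0$.

Now suppose that a halfspace with normal $w$ has zero $\delta_2$-robust loss on $P_S$. Adding its constraints at $x_i$ and at $-x_i$, the second of which is strict, gives $\langle w,x_i\rangle>\delta_2$. Averaging over $i$ gives $0<w_0\le1$. The numbers $t_i=\langle w,a_i\rangle/w_0$ therefore satisfy $t_i>\delta_2-\xi_i$.

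Thus $t_i>s$ on $S$, and $t_i>s-2\delta_1$ for all $i$. The average of the $t_i$ is $s-\tau$. Consequently the set $\{i:t_i>s\}$, which depends only on $w$, contains $S$ and has at most $(1-\frac\tau{2\delta_1})k$ elements.

It follows that a fixed halfspace has zero loss with probability at most $(1-\frac{\tau}{2\delta_1})^{|S|}$ over the choice of $S$. This is less than $1/2$ for large $k$. The output of the algorithm is independent of $S$. So for some $S$, its loss is at least $1/(2k)$ with probability greater than $1/2$, although $\eta(\rho)=0$.

**Part 2.** On the line, let $\widetilde P$ put masses $\frac25,\frac25,\frac15$ on $(-2s,-1)$, $(0,+1)$ and $(2s,-1)$. Consider two clean distributions.

- The three points are at $-2s+\delta_1$, $-\delta_1$ and $2s-\delta_1$. Then $\eta(\rho)\le\frac25$. The first two points are both within $\delta_2$ of $-s$, so every classifier loses one of them. If $\widehat h(s)=+1$, the third point is lost too, and the loss is at least $\frac35$.
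- The three points are at $-2s-\delta_1$, $\delta_1$ and $2s$. The first two are $2(2\delta_1+\delta_2)>2\rho$ apart, so $\eta(\rho)\le\frac15$. If $\widehat h(s)=-1$, the loss is at least $\frac25$.

One of the two values of $\widehat h(s)$ has probability at least $1/2$. Hence $C\ge3/2$.

Finally, let $\rho<s$, and let $\widetilde P$ be uniform on $(0,+1)$ and $(2s,-1)$. Its translates by $+\delta_1$ and by $-\delta_1$ both have $\eta(\rho)=0$. Loss below $1/2$ requires $\widehat h(s)=+1$ on the first and $\widehat h(s)=-1$ on the second. So no finite ratio is achievable. ■
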